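# Regret Exponents 1/2, 2/3 and 1 for Adaptive Staffing under M♮-Convex Service-Level Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a running service system must lose while it learns its optimal integer staffing levels from noisy output. We assume that the cost and the aggregate service-level (SLA) constraints are M♮-convex, which expresses that worker classes are substitutes. We also assume strict feasibility with a known margin and square-root concentration of time averages. Regret over a known horizon $T$ is the larger of the excess cost over the best time-sharing of staffings and the accumulated SLA violation.

Suppose there are $N$ worker classes of at most $W$ workers each, and the cost is linear. We determine the best worst-case exponent of $T$ among regret bounds whose prefactor is polynomial in $N$ and $\log W$. It is $1/2$ for one SLA, $2/3$ for two, and $1$ for three or more. Further separable convex constraints do not change these exponents. Without constraints, we obtain regret $\tilde O(K^{3/2}\sqrt{NT})$ for headcount at most $K$. This improves the $O(KN^{1/3}T^{2/3})$ bound of Oki and Sakaue for stochastic M♮-concave bandits.

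**Keywords:** Constrained optimization, service systems, discrete convexity, gross substitutes, stochastic bandits, regret

## 1 Introduction

A service provider must decide how many workers to employ in each shift and at each skill level. Its contracts constrain long-run averages of performance, and the effect of a staffing decision is seen only by running or simulating the system. Prasad et al. [2012] modelled this as a constrained hidden Markov process with an integer parameter. Their algorithms combine Gaussian or Cauchy perturbations with ascent in the Lagrange multipliers. Their analysis is local and asymptotic, which leaves two questions.

- Can an adaptive scheme reach the global constrained optimum with effort polynomial in the size of the staffing vector?
- Can it keep its cost and its SLA attainment near the optimum while it learns?

Neither is possible without structure. We assume that worker classes are substitutes, in the standard sense of M♮-convexity. This covers dedicated pools, hierarchies of pools, and optimal assignment of multi-skilled workers to a fixed list of tasks. A sum of M♮-convex functions need not be M♮-convex, so each new constraint can change the nature of the Lagrangian. We determine how this affects learning.

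Table 1 gives the answer under Assumptions (A1)–(A3) below. The *order* of a problem is the number of blocks into which its cost and constraints must be divided so that nonnegative combinations within each block are M♮-convex.

*Table 1: Worst-case regret, up to logarithms and factors polynomial in the problem parameters*

| Order | Example with a linear cost | Regret over $T$ periods |
|---|---|---|
| 1 | one SLA | $T^{1/2}$ |
| 2 | two SLAs | $T^{2/3}$ |
| 3 or more | three or more SLAs | $T$ |

At order one, transfers of workers between two classes recover a fixed fraction of the optimality gap, provided transfers of every scale are tried. This remains true under constraints, so learning can take place near the optimum.

At order two, the optimum can still be found with polynomial effort, but the necessary information may be available only from poor staffings. Our example is a chain of cross-trained workers whose benefit, among balanced staffings, appears only when every link is present.

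At order three, the optimum can be hidden altogether.

## 2 Literature Survey

### 2.1 Service Systems

Cezik and L'Ecuyer [2008] combine simulation with cutting planes for multi-skill staffing. Koole and van der Sluis [2003] use multimodularity for shift scheduling under one aggregate SLA. We take from Prasad et al. [2012] the integer parameter, the long-run average constraints and the continuously running system with a hidden state. Their use of heavy-tailed perturbations suggested our search over all scales.

M♮-convexity is treated by Murota [2003, 2016]. Fujishige and Yang [2003] showed that, for set functions, M♮-concavity is equivalent to the gross substitutes condition.

### 2.2 Stochastic Optimization

Zhang et al. [2020a,b] give polynomial simulation bounds for L♮-convex functions. There the convex extension can be sampled through a rounding rule that does not depend on the function. This also makes bandit convex optimization applicable (see, for instance, Bakhtiari et al. [2026]). For an M♮-convex function, the rounding that realizes the convex extension depends on the unknown function.

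The closest work is that of Oki and Sakaue [2024], who treat one M♮-concave objective with headcount at most $K$. They obtain error $O(K^{3/2}\sqrt{N/T})$ for the final recommendation and cumulative regret $O(KN^{1/3}T^{2/3})$. To our knowledge, the latter is the best previous regret bound with a polynomial prefactor. For the larger class of submodular functions, Tajdini et al. [2024] prove a $T^{2/3}$ barrier against a greedy benchmark.

Our results and methods relate to earlier ones as follows.

1. We lower the exponent of Oki and Sakaue to the optimal $1/2$. We also allow unknown constraints and Markov noise, and give bounds that depend only logarithmically on the number of workers.
2. Our transfer inequality is derived from the multiple exchange theorem of Murota [2018]. Geometric improvement by decomposing the move to an optimum, and the use of dyadic step lengths, come from integer programming [Hemmecke et al., 2011, Eisenbrand et al., 2018].
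3. Our inner routine is a batched form of the optimistic method of Agrawal and Devanur [2014]. Running a bandit algorithm on a neighbourhood is familiar from unimodal bandits [Combes and Proutiere, 2014]. The step that joins these ideas under constraints is Lemma 9.
4. The order-two algorithm combines Murota's intersection theorem with the ellipsoid method [Grötschel et al., 1988]. Its matching lower bound is new to our knowledge, and uses the chain structure of Jordan and Graves [1995].
5. The order-three lower bound adapts a known device for hiding a solution in a paving matroid [Jensen and Korte, 1982, Doron-Arad et al., 2024].

The same three exponents occur in partial monitoring [Bartók et al., 2014], where they describe a fixed game as $T\to\infty$. Here every fixed problem admits $\sqrt T$ regret with an exponentially large prefactor. Our classification concerns polynomial prefactors.

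## 3 The Setting

There are $N$ worker classes, one for each shift and skill level. A *staffing* is a vector $\theta\in\{0,\dots,W\}^N$. Admissible staffings form a known set $\mathcal D$, for which we have a membership test and one element $\theta^{\rm init}$.

Let $K\ge2$ bound the headcount on $\mathcal D$. We append a coordinate $\theta_0=K-\sum_{i\ge1}\theta_i$ for unfilled positions, and write $e_0,\dots,e_N$ for the unit vectors. Adding $t(e_j-e_i)$ to a staffing is a *transfer* of length $t$. Transfers involving class $0$ hire or release workers.

Functions on $\mathcal D$ are extended by $+\infty$. Such a function $f$ is *M♮-convex* if, for all $x,y\in\mathcal D$ and $i\in\{0,\dots,N\}$ with $x_i>y_i$, there is $j\in\{0,\dots,N\}$ with $x_j<y_j$ and

$$f(x)+f(y)\ \ge\ f(x-e_i+e_j)+f(y+e_i-e_j). \tag{1}$$

The following standard examples are given in Murota [2003, 2016].

- *Laminar convex functions* $\sum_S\varphi_S(\sum_{i\in S}\theta_i)$ on a box, where each $\varphi_S$ is convex and any two of the sets $S$ are nested or disjoint.
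- On $\{0,1\}^N$, the negative of the largest total reward of a matching between the workers present and a fixed set of tasks.
- On $\{0,1\}^N$, the negative of a matroid rank function.

M♮-convexity is preserved by nonnegative scaling, by adding a separable convex function, and by taking sums of functions of disjoint sets of variables.

## 4 Problem Formulation

### 4.1 The Observation Process

Let $J_0,\dots,J_m:\mathcal D\to[-1,1]$ be unknown, and write $J=(J_0,\dots,J_m)$. Here $J_0$ is the long-run average cost, and $J_k$, $k\ge1$, is the long-run shortfall against the $k$th SLA. In period $t$ the algorithm selects $\theta(t)\in\mathcal D$ and observes an output in $\mathbb R^{m+1}$. A *batch* holds one staffing for $n$ consecutive periods, with the staffing and $n$ chosen at its start.

**Assumption (A1)**

There is a known $\sigma\ge1$ such that the average output $\bar Y$ of any batch of length $n$ at $\theta$ satisfies

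$$P\Big(|\bar Y_k-J_k(\theta)|>\sigma\sqrt{u/n}\ \Big|\ \text{the past}\Big)\le2e^{-u}\qquad(u\ge1,\ 0\le k\le m).$$

**Remark 1** *Independent standard Gaussian noise satisfies (A1) with $\sigma=\sqrt2$. The assumption also covers a hidden Markov process that is never restarted, if for each staffing the Poisson equations of the outputs have solutions bounded by $\tau\ge1$. This holds under uniform ergodicity with bounded outputs. A centred batch sum is then a martingale with increments at most $2\tau$, plus a term at most $2\tau$. Azuma's inequality gives $\sigma=5\tau$.*

### 4.2 The Constrained Optimization Problem

Aggregate SLAs permit time-sharing. A *plan* is a probability distribution $\pi$ on $\mathcal D$, and $J(\pi)=\sum_\theta\pi(\theta)J(\theta)$. The benchmark is

$$J^*=\min\{J_0(\pi):\ J_k(\pi)\le0,\ k=1,\dots,m\}. \tag{2}$$

It is at most the cost of any single feasible staffing. For a known horizon $T\ge2$, the *regret* is

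$$R_T=\max\Big\{0,\ \sum_{t=1}^TJ_0(\theta(t))-TJ^*,\ \max_{k\ge1}\sum_{t=1}^TJ_k(\theta(t))\Big\}. \tag{3}$$

**Assumption (A2)**

For a known $\xi\in(0,1]$, some plan satisfies $J_k(\pi)\le-\xi$ for all $k\ge1$. The plan itself need not be known. If $m=0$, we set $\xi=1$.

**Assumption (A3)**

There is a known partition of $\{0,\dots,m\}$ into $r$ blocks such that every nonnegative combination of the functions $J_k$ within a block is M♮-convex. We then say that the problem has *order $r$*.

Separable convex functions can join any block. Laminar convex functions over a common family of sets fit in one block, and that family need not be known.

## 5 Our Algorithms

### 5.1 Formulation of the Lagrangian

Put $\Gamma=1+2/\xi$, $M=1+\Gamma$ and $\Lambda=\{\lambda\in\mathbb R_+^m:\sum_k\lambda_k\le\Gamma\}$. Define

$$L(\theta,\lambda)=J_0(\theta)+\sum_{k\ge1}\lambda_kJ_k(\theta),$$

$$\Phi(v)=\max_{\lambda\in\Lambda}\Big(v_0+\sum_{k\ge1}\lambda_kv_k\Big)=v_0+\Gamma\max\{0,v_1,\dots,v_m\}.$$

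The function $\Phi$ is convex, nondecreasing in each coordinate, and $M$-Lipschitz in the maximum norm. We write $\Phi(\pi)$ for $\Phi(J(\pi))$, and $\Phi_A$ for its minimum over plans supported on $A$.

Minimizing $\Phi$ over the convex hull of finitely many vectors is a linear program. By Carathéodory's theorem it has a solution with at most $m+2$ atoms, and we always select such a solution. When $m=0$ we select one with a single atom.

### 5.2 Transfers at All Scales

For $x\in\mathcal D$ and $0\le i<j\le N$, let $\mathcal N_{ij}(x)$ consist of $x$ and the admissible points

$$x\pm2^h(e_j-e_i),\qquad h=0,\dots,\lfloor\log_2W\rfloor.$$

Let $\mathcal N(x)$ be the union of these sets. It has $O(N^2\log 2W)$ elements. We also use the unit neighbourhoods

$$\mathcal U_i(x)=\mathcal D\cap\{x-e_i+e_j:0\le j\le N\},$$

each of which contains $x$. Unless stated otherwise, $\kappa=(N+1)^2/2$.

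### 5.3 The Algorithm for Order One

Fix a failure probability $\delta\in(0,1)$ and put $c=\sigma\sqrt{\log(2(m+1)T/\delta)}$. The following routine divides a real time budget $n\le T$ among the staffings in a set $A$.

**Share$(A,n)$**

1. For each $a\in A$, set $n_a=1$ and $v_a=0\in\mathbb R^{m+1}$. Throughout, $\rho_a=c/\sqrt{n_a}$. Set $b=n$.
2. While $b>0$, perform the following *stage*.
   - Choose a plan $w$ on $A$ minimizing $\Phi\big(\sum_aw_a(v_a-\rho_a\mathbf 1)\big)$.
   - Set $\tau=\min\{b,\ \min_{w_a>0}2n_a/w_a\}$ and $b\leftarrow b-\tau$.
   - Run a batch of length $\lfloor\tau w_a\rfloor$ at each $a$.
   - For each $a$ with $\tau w_a=2n_a$, replace $v_a$ by that batch's average and double $n_a$.
3. Return a plan $\pi$ on $A$ minimizing $\Phi\big(\sum_a\pi_a(v_a+\rho_a\mathbf 1)\big)$.

**Algorithm 1 (Transfer search)**

1. Set $q=1-1/\kappa$, $E=\lceil\kappa\log T\rceil$ and $T_e=Tq^{E-e}/\kappa$. Let $\pi_0$ be the point mass at $\theta^{\rm init}$.
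2. For $e=1,\dots,E$, let $A_e$ be the union of $\mathcal N(x)$ over the atoms $x$ of $\pi_{e-1}$, and set $\pi_e=\text{Share}(A_e,T_e)$.
3. Spend any remaining periods at $\theta^{\rm init}$.

The budgets sum to $T(1-q^E)\in[T-1,T]$.

When $m=0$, the plan $\pi_{e-1}$ is a single staffing $x$, and two cheaper variants are available.

- *Unit variant.* Draw $i$ with probability $x_i/K$, take $A_e=\mathcal U_i(x)$, and use $\kappa=K$.
- *Pair variant.* Draw $i<j$ uniformly, take $A_e=\mathcal N_{ij}(x)$, and use $\kappa=N(N+1)$.

### 5.4 The Algorithm for Order Two

Given $\varepsilon\in(0,1]$, put $H=N\lceil\log_2(W+1)\rceil$ and $\eta=\varepsilon/(16\kappa H)$. A *measurement* of $\theta$ is a batch long enough to estimate $J(\theta)$ within $\eta/M$ in each coordinate. Hats denote measured values.

For $\lambda\in\Lambda$, write $L(\cdot,\lambda)=f+g$ according to the two blocks. For an integer box $B$, let

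$$f_B(\theta)=f(\theta)+\operatorname{dist}(\theta,B),\qquad \operatorname{val}(B)=\min_{\mathcal D}(f_B+g).$$

Here dist is the $\ell_1$ distance in coordinates $1,\dots,N$. It is separable convex, so $f_B$ is M♮-convex.

**Algorithm 2 (Transfer search with prices)**

Each level calls the preceding one. Levels 2 and 4 use the ellipsoid routine of Lemma 11 with tolerance $\eta$.

1. *Descent.* To minimize $f_B(\theta)-p\cdot\theta$ or $g(\theta)+p\cdot\theta$, start at $\theta^{\rm init}$. Measure every point of $\mathcal N(x)$, where $x$ is the current point, and move to the one with the best measured value. Do this $\lceil\kappa\log(7MN^2W/\eta)\rceil$ times.
2. *Prices.* To estimate $\operatorname{val}(B)$, run the ellipsoid routine over $p\in[-4MN,4MN]^N$. At a query $p$, obtain $x$ and $y$ from the two descents and supply
$$\ell_p(p')=\hat f_B(x)+\hat g(y)+p'\cdot(y-x).$$
Return the largest value of $\ell_p(p)$ found.
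3. *Bisection.* To minimize $L(\cdot,\lambda)$, start from $B=\{0,\dots,W\}^N$. Repeatedly halve a side and keep the half with the smaller estimated value. Return the final point.
4. *Multipliers.* Run the ellipsoid routine over $\Lambda$. At a query $\lambda$, obtain $\theta$ by bisection and supply $\hat L(\theta,\cdot)$. Output a plan on the staffings so obtained that minimizes $\Phi(\hat J(\pi))$.

## 6 Results

The proofs are in Appendix A. Below, $C$ and $c_0$ are positive absolute constants.

### 6.1 Upper Bounds

**Theorem 1** *Under (A1)–(A3) with $r=1$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$R_T\le\frac{C\sigma(m+1)N^4}{\xi}\sqrt{T\,\log(2W)\,\log T\,\log\frac{(m+1)T}{\delta}}.$$

**Theorem 2** *Let $m=0$, let $J_0$ be M♮-convex, and assume (A1). With $\delta=1/T$, the unit and pair variants satisfy, respectively,*

$$\mathbb ER_T\le C\sigma K^{3/2}\sqrt{NT}\,\log T,\qquad \mathbb ER_T\le C\sigma N^3\sqrt{T\log(2W)}\,\log T.$$

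Up to its logarithm, the first bound improves on $KN^{1/3}T^{2/3}$ whenever $T>K^3N$. This is the whole range in which the earlier bound is below $T$.

**Theorem 3** *Assume (A1)–(A3) with $r=2$. With probability at least $1-\delta$, Algorithm 2 returns a plan with $J_0(\pi)\le J^*+\varepsilon$ and $J_k(\pi)\le\varepsilon$ for all $k\ge1$. It uses at most*

$$\frac{\sigma^2}{\xi^2\varepsilon^2}\cdot\operatorname{poly}\Big(N,m,\log\frac{2W}{\xi\varepsilon\delta}\Big)$$

*periods. Taking $\varepsilon=T^{-1/3}$ and $\delta=1/T$, and then following the plan, gives*

$$\mathbb ER_T\le\operatorname{poly}(N,m,\sigma,\xi^{-1},\log 2W,\log T)\,T^{2/3}.$$

### 6.2 Lower Bounds

**Theorem 4** *Let $r\in\{1,2,3\}$ and $T\ge8$. For every algorithm there is a problem of order $r$ with a known linear cost, $r$ M♮-convex constraints, $\mathcal D=\{0,1\}^N$, $N\le2\lceil\log_2T\rceil+7$, $\xi=1/6$ and independent standard Gaussian noise, on which*

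$$\mathbb ER_T\ \ge\ \begin{cases}c_0\sqrt T,&r=1,\\ c_0\,T^{2/3}/\log T,&r=2,\\ c_0\,T/\log T,&r=3.\end{cases}$$

*For $r=3$ the bound also holds without noise.*

Let $\alpha_r$ be the infimum of those $\alpha$ for which some algorithm achieves

$$\mathbb ER_T\le\operatorname{poly}(N,m,\sigma,\xi^{-1},\log2W)\,T^\alpha$$

for all horizons and all problems satisfying (A1)–(A3) with at most $r$ blocks.

**Corollary 5** *We have $\alpha_1=1/2$, $\alpha_2=2/3$, and $\alpha_r=1$ for $r\ge3$. The same exponents hold for the subclass with a linear cost and at most $r$ M♮-convex constraints.*

**Proof:** The upper bounds follow from Theorem 1 with $\delta=1/T$, from Theorem 3, and from $R_T\le2T$. On the problems of Theorem 4, every polynomial prefactor is bounded by a power of $\log T$. This gives the lower bounds. ■

## 7 Conclusions

When worker classes are substitutes, the worst-case cost of learning is governed by the number of incompatible blocks in the Lagrangian. One block permits the rate of an ordinary bandit problem. Two blocks permit optimization by simulation at the usual $\varepsilon^{-2}$ rate, but force costly experiments in a live system. Three blocks permit no polynomial guarantee with exponent below one.

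The exponents of $T$ are sharp, but we do not claim that the polynomial factors are. M♮-convexity is a modelling assumption, and we have not verified it for the simulator used by Prasad et al. [2012]. A natural next question is whether perturbing many classes at once, as smoothed functional methods do, can reduce the dependence on $N$ and $K$.

## References

S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. In *ACM Conference on Economics and Computation*, 2014.

A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4), 2014.

M. T. Cezik and P. L'Ecuyer. Staffing multiskill call centers via linear programming and simulation. *Management Science*, 54(2), 2008.

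R. Combes and A. Proutiere. Unimodal bandits: regret lower bounds and optimal algorithms. In *ICML*, 2014.

I. Doron-Arad, A. Kulik, and H. Shachnai. You (almost) can't beat brute force for 3-matroid intersection. Preprint, 2024.

F. Eisenbrand, C. Hunkenschröder, and K.-M. Klein. Faster algorithms for integer programs with block structure. In *ICALP*, 2018.

S. Fujishige and Z. Yang. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*, 28(3), 2003.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

R. Hemmecke, S. Onn, and R. Weismantel. A polynomial oracle-time algorithm for convex integer minimization. *Mathematical Programming*, 126, 2011.

P. M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing*, 11(1), 1982.

W. C. Jordan and S. C. Graves. Principles on the benefits of manufacturing process flexibility. *Management Science*, 41(4), 1995.

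G. Koole and E. van der Sluis. Optimal shift scheduling with a global service level constraint. *IIE Transactions*, 35, 2003.

K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

K. Murota. Discrete convex analysis: a tool for economics and game theory. *Journal of Mechanism and Institution Design*, 1(1), 2016.

K. Murota. Multiple exchange property for M♮-concave functions and valuated matroids. *Mathematics of Operations Research*, 43(3), 2018.

T. Oki and S. Sakaue. No-regret M♮-concave function maximization: stochastic bandit algorithms and hardness of adversarial full-information setting. arXiv:2405.12439, 2024.

J. Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.

H. L. Prasad, L. A. Prashanth, S. Bhatnagar, and N. Desai. Adaptive smoothed functional algorithms for optimal staffing levels in service systems. Manuscript, October 2012.

A. Tajdini, L. Jain, and K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. In *NeurIPS*, 2024.

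H. Zhang, Z. Zheng, and J. Lavaei. Gradient-based algorithms for convex discrete optimization via simulation. arXiv:2010.16250, 2020a.

H. Zhang, Z. Zheng, and J. Lavaei. Stochastic localization methods for convex discrete optimization via simulation. arXiv:2012.02427, 2020b.

## A Appendix: Regret Analysis

Section A.1 contains the deterministic inequalities. Sections A.2 and A.3 analyse the two algorithms, and Section A.4 proves the lower bounds.

### A.1 From Transfers to Global Optimality

**Lemma 6** *Every plan satisfies*

$$\Phi(\pi)-J^*\ge\max\{0,\ J_0(\pi)-J^*,\ J_1(\pi),\dots,J_m(\pi)\}.$$

*Also, $\min_\theta L(\theta,\lambda)\le J^*$ for every $\lambda\ge0$.*

**Proof:** Linear programming duality gives $\lambda^*\ge0$ with $L(\theta,\lambda^*)\ge J^*$ for all $\theta$. Averaging under the plan in (A2) gives $1-\xi\|\lambda^*\|_1\ge-1$, so $\|\lambda^*\|_1\le\Gamma-1$.

Let $V=\max\{0,J_1(\pi),\dots,J_m(\pi)\}$. Averaging under $\pi$ gives $J_0(\pi)+(\Gamma-1)V\ge J^*$, that is, $\Phi(\pi)-J^*\ge V$. Clearly $\Phi(\pi)\ge J_0(\pi)$. For the last claim, average $L(\cdot,\lambda)$ under an optimal plan. ■

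In particular, if $\hat\pi$ is the empirical distribution of $\theta(1),\dots,\theta(T)$, then

$$R_T\le T(\Phi(\hat\pi)-J^*). \tag{4}$$

We use the following theorem, stated for minimization.

**Multiple exchange theorem** [Murota, 2018]. *Let $\omega$ map the subsets of a finite set to $\mathbb R\cup\{+\infty\}$. Suppose that, whenever $\omega(X),\omega(Y)<\infty$ and $a\in X\setminus Y$, some $b\in Y\setminus X$ satisfies*

$$\omega(X)+\omega(Y)\ge\omega(X-a+b)+\omega(Y+a-b).$$

*Then, for all such $X,Y$ and every $I\subseteq X\setminus Y$, some $I'\subseteq Y\setminus X$ satisfies*

$$\omega(X)+\omega(Y)\ge\omega((X\setminus I)\cup I')+\omega((Y\setminus I')\cup I).$$

**Lemma 7** *Let $f$ be M♮-convex and $x,y\in\mathcal D$. There are integers $t_{ij}\ge0$, indexed by the pairs with $x_i>y_i$ and $x_j<y_j$, such that $y-x=\sum t_{ij}(e_j-e_i)$ and*

$$f(y)-f(x)\ \ge\ \sum_{i,j}\big[f(x+t_{ij}(e_j-e_i))-f(x)\big]. \tag{5}$$

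*In particular, all the points on the right lie in $\mathcal D$.*

**Proof:** Put $F(d)=f(x+d)-f(x)$, and let $d\ne0$ have $F(d)<\infty$. Create $|d_i|$ tokens of each type $i$. Let $X$ contain those with $d_i<0$, and $Y$ those with $d_i>0$. Let $z$ be the coordinatewise minimum of $x$ and $x+d$. For a set $S$ of tokens with count vector $\chi(S)$, define $\omega(S)=f(z+\chi(S))$. Then $\omega(X)=f(x)$ and $\omega(Y)=f(x+d)$.

We check the hypothesis of the theorem. Take $S,S'$ of finite value and a token of type $i$ in $S\setminus S'$. If $S'\setminus S$ contains a token of type $i$, swapping the two changes neither value. Otherwise $\chi_i(S)>\chi_i(S')$. Then (1) supplies a type $j$ with $\chi_j(S)<\chi_j(S')$, and any token of that type in $S'\setminus S$ serves.

Fix $l$ with $d_l\neq0$. Apply the theorem with $I$ equal to all tokens of type $l$, interchanging $X$ and $Y$ if $d_l>0$. We obtain a splitting

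$$d=d'+d'',\qquad F(d)\ge F(d')+F(d'').$$

Each coordinate of $d'$ lies between $0$ and that of $d$. Moreover, $d'_l=d_l$, and no other coordinate of $d'$ has the sign of $d_l$.

Starting from $y-x$, split off the negative coordinates one at a time. Each resulting piece has exactly one negative coordinate. In each piece, split off the positive coordinates one at a time. The final pieces are transfers, at most one for each pair, and (5) follows. ■

**Lemma 8** *Let $f$ be M♮-convex and $x\in\mathcal D$. For $A\ni x$, put $G(A)=f(x)-\min_Af$. Then $f(x)-\min f$ is at most each of*

$$\frac{(N+1)^2}{2}\,G(\mathcal N(x)),\qquad 2\sum_{i<j}G(\mathcal N_{ij}(x)),\qquad \sum_{i=0}^Nx_i\,G(\mathcal U_i(x)).$$

**Proof:** Let $\varphi(t)=f(x+t(e_j-e_i))-f(x)$. For $a<b$ in its domain, (1) gives

$$\varphi(a)+\varphi(b)\ge\varphi(a+1)+\varphi(b-1).$$

Hence the domain is an integer interval and $\varphi$ is convex.

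Apply Lemma 7 with $y$ a minimizer. Suppose $t=t_{ij}$ has $\varphi(t)<0$. Then $1\le t\le W$. If $t'$ is the largest power of two not exceeding $t$, convexity gives $\varphi(t')\le(t'/t)\varphi(t)\le\varphi(t)/2$. So each term of (5) is at least $-2G(\mathcal N_{ij}(x))$, with the indices taken in increasing order. Each unordered pair occurs at most once, and there are at most $(N+1)^2/4$ terms. This proves the first two bounds.

Convexity also gives $\varphi(t)\ge t\varphi(1)\ge-t\,G(\mathcal U_i(x))$ for $t\ge1$. Since $\sum_jt_{ij}=x_i-y_i\le x_i$, the third bound follows. ■

The next lemma carries this improvement over to constrained problems. It does not require the multiplier to be close to an optimal one.

**Lemma 9** *Let $r=1$. Let $\pi$ be a plan, and let $A$ contain $\mathcal N(x)$ for every atom $x$ of $\pi$. With $q=1-1/\kappa$,*

$$\Phi_A-J^*\le q\,(\Phi(\pi)-J^*).$$

**Proof:** By the minimax theorem, some $\lambda\in\Lambda$ satisfies $\Phi_A=\min_{a\in A}L(a,\lambda)$. The function $L(\cdot,\lambda)$ is M♮-convex. For every atom $x$, Lemmas 8 and 6 therefore give

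$$\Phi_A\le\min_{\mathcal N(x)}L(\cdot,\lambda)\le qL(x,\lambda)+(1-q)\min_{\mathcal D}L(\cdot,\lambda)\le qL(x,\lambda)+(1-q)J^*.$$

Average under $\pi$ and use $\sum_x\pi(x)L(x,\lambda)\le\Phi(\pi)$. ■

### A.2 Order One

Call a batch of length $n$ *accurate* if its average is within $c/\sqrt n$ of the corresponding value of $J$ in every coordinate. There are at most $T$ nonempty batches. By (A1), all are accurate with probability at least $1-\delta$.

**Lemma 10** *Let $S\ge1+|A|\log_2T$ and $D=4Mc\sqrt{2(m+2)S}$. Then Share$(A,n)$ has at most $S$ stages. Let $\bar w=n^{-1}\sum\tau w$, summed over its stages, and let $\pi$ be its output. If its batches are accurate, then*

$$\max\{\Phi(\bar w),\Phi(\pi)\}\le\Phi_A+D/\sqrt n.$$

**Proof:** Every stage except possibly the last doubles some $n_a$ to a value $\tau w_a\le T$. This bounds the number of stages.

We always have $\|v_a-J(a)\|_\infty\le\rho_a$. This holds initially because $c\ge1$, and afterwards by accuracy. Since $\Phi$ is monotone, the minimum computed in a stage is at most $\Phi_A$. Hence

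$$\Phi(w)\le\Phi_A+2M\sum_aw_a\rho_a.$$

From $\tau w_a\le2n_a$ we get $\tau w_a\rho_a\le c\sqrt{2\tau w_a}$. Over all stages, at most $(m+2)S$ of the numbers $\tau w_a$ are nonzero, and they sum to $n$. By Cauchy–Schwarz,

$$Z:=\frac1n\sum_{\rm stages}\sum_a\tau w_a\rho_a\le c\sqrt{\frac{2(m+2)S}{n}}.$$

Convexity gives $\Phi(\bar w)\le\Phi_A+2MZ$.

The radii never increase, so the final radii satisfy $\sum_a\bar w_a\rho_a\le Z$. With the final estimates, the choice of $\pi$ gives

$$\Phi(\pi)\le\Phi\Big(\sum_a\pi_a(v_a+\rho_a\mathbf 1)\Big)\le\Phi\Big(\sum_a\bar w_a(v_a+\rho_a\mathbf 1)\Big)\le\Phi(\bar w)+2MZ.$$

Finally, $4MZ\le D/\sqrt n$. ■

**Proof of Theorem 1:** Suppose all batches are accurate. One value

$$S=O\big((m+1)N^2\log(2W)\log T\big)$$

serves for every epoch. Let $\bar w_e$ be the average plan of epoch $e$, and put

$$g_e=\Phi(\pi_e)-J^*,\qquad a_e=qg_{e-1}+D/\sqrt{T_e}.$$

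By Lemmas 9 and 10, both $g_e$ and $\Phi(\bar w_e)-J^*$ are at most $a_e$.

We claim that $a_e\sqrt{T_e}\le2\kappa D$. Since $T_0\le1$, we have $g_0\sqrt{T_0}\le2M\le2\kappa D$. Using $T_{e-1}=qT_e$ and $\sqrt q\le1-1/(2\kappa)$, induction gives

$$a_e\sqrt{T_e}=\sqrt q\,g_{e-1}\sqrt{T_{e-1}}+D\le2\kappa D.$$

Also $\sum_e\sqrt{T_e}\le\sqrt{T/\kappa}\,/(1-\sqrt q)\le2\sqrt{\kappa T}$. Therefore

$$\sum_{e=1}^ET_e\big(\Phi(\bar w_e)-J^*\big)\le4\kappa^{3/2}D\sqrt T. \tag{6}$$

It remains to account for rounding. Complete $\sum_eT_e\bar w_e$ to total mass $T$ by adding mass at most one at $\theta^{\rm init}$. The actual counts $T\hat\pi$ arise from this measure by moving to $\theta^{\rm init}$ a mass

$$U\le\min\{T,(m+2)ES\}\le\sqrt{(m+2)EST}.$$

By (4), (6), convexity and the Lipschitz property,

$$R_T\le4\kappa^{3/2}D\sqrt T+2M(U+1).$$

Since $E=O(\kappa c^2)$, the second term is at most a constant multiple of the first. Substituting $M\le4/\xi$ and the values of $\kappa$, $S$ and $c$ proves the theorem. ■

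**Proof of Theorem 2:** The last two bounds of Lemma 8 show that each variant, with its own $\kappa$, satisfies

$$\mathbb E[\Phi_{A_e}-J^*\mid\text{the past}]\le qg_{e-1}.$$

An epoch contains an inaccurate batch with conditional probability at most $1/T$. Gaps are at most $2$, so this adds at most $2/T\le D/\sqrt{T_e}$ to its expected gaps. The preceding proof thus applies to expectations, with $2D$ in place of $D$. It gives

$$\mathbb ER_T=O\big(\sigma\kappa^{3/2}\sqrt{sT}\,\log T\big),$$

where $s$ bounds $|A_e|$. Take $(\kappa,s)=(K,N+1)$ for the unit variant, and $(\kappa,s)=(N(N+1),\,3+2\log_2W)$ for the pair variant. ■

### A.3 Order Two

We need a standard form of the ellipsoid method.

**Lemma 11** *Let $Q\subset\mathbb R^d$ be a cube or the simplex $\Lambda$. Suppose a query at $p\in Q$ returns an affine function $\ell_p$ whose oscillation on $Q$ is at most $\Omega\ge\eta$. With $O(d^2\log(2d\Omega/\eta))$ adaptive queries $p_t$, one can ensure that*

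$$\max_{p\in Q}\min_t\ell_{p_t}(p)\le\max_t\ell_{p_t}(p_t)+\eta.$$

**Proof:** Start from the smallest ball containing $Q$. If the current centre is outside $Q$, cut parallel to a violated facet. Otherwise query the centre $p_t$ and keep the half-space $\ell_{p_t}\ge\ell_{p_t}(p_t)$. If $\ell_{p_t}$ is constant, stop, since the claim already holds.

Each update multiplies the volume by at most $e^{-1/(2d+2)}$. After the stated number of steps, the volume is below $(\eta/\Omega)^d\operatorname{vol}Q$.

For any $\bar p\in Q$, some point $p$ of $\bar p+(\eta/\Omega)(Q-\bar p)$ has then been removed. As $p\in Q$, it was removed at a query $p_t$. Hence $\ell_{p_t}(\bar p)\le\ell_{p_t}(p)+\eta\le\ell_{p_t}(p_t)+\eta$. ■

**Intersection theorem** [Murota, 2003, Theorem 8.17]. *If $f_1,f_2$ are M♮-convex and $\theta^*$ minimizes $f_1+f_2$ with finite value, then for some $p\in\mathbb R^N$ it minimizes both $f_1(\theta)-p\cdot\theta$ and $f_2(\theta)+p\cdot\theta$.*

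**Lemma 12** *Let*

$$\psi(p)=\min_x\big(f_B(x)-p\cdot x\big)+\min_y\big(g(y)+p\cdot y\big).$$

*Then $\psi\le\operatorname{val}(B)$ everywhere, with equality at some $p\in[-4MN,4MN]^N$.*

**Proof:** Let $\theta^*$ attain $\operatorname{val}(B)$. Taking $x=y=\theta^*$ gives the inequality. Equality holds when $\theta^*$ minimizes both terms.

By Lemma 8, this happens exactly when no unit transfer improves either term. With $p_0=0$, these conditions read

$$p_j-p_i\le f_B(\theta^*-e_i+e_j)-f_B(\theta^*),\qquad p_i-p_j\le g(\theta^*-e_i+e_j)-g(\theta^*),$$

over all admissible unit transfers. The right sides have absolute value at most $2M+2\le4M$.

The intersection theorem says that this system of difference constraints is feasible. Shortest-path distances from an added source give a solution with entries in $[-4MN,0]$. Subtracting $p_0$ from every entry finishes the proof. ■

**Proof of Theorem 3:** Suppose every measurement has the required accuracy. Then measured values of $f_B$, $g$ and $L$ have error at most $\eta$. We follow the four levels.

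*Descent.* The initial gap is at most $2M+NW+4MN^2W\le7MN^2W$. By Lemma 8, one step takes a gap $\gamma$ to at most $(1-1/\kappa)\gamma+2\eta$. The final gap is thus at most $\eta+2\kappa\eta\le3\kappa\eta$.

*Prices.* Each supplied function satisfies $\ell_p\ge\psi-2\eta$ everywhere, and $\ell_p(p)\le\psi(p)+6\kappa\eta+2\eta$. By Lemmas 11 and 12, and since $\kappa\ge2$, the returned value lies between $\operatorname{val}(B)-3\eta$ and $\operatorname{val}(B)+7\kappa\eta$.

*Bisection.* The value of a box is the smaller of the values of its halves. Each halving therefore loses at most $14\kappa\eta$, and there are at most $H$ halvings. The final point $y$ satisfies

$$\min_{\theta\in\mathcal D}\big[L(\theta,\lambda)+\operatorname{dist}(\theta,\{y\})\big]\le\min_{\mathcal D}L(\cdot,\lambda)+14\kappa H\eta.$$

Since $14\kappa H\eta<1$, the minimum on the left cannot be attained at any $\theta\ne y$. Thus $y\in\mathcal D$, and $y$ minimizes $L(\cdot,\lambda)$ within $14\kappa H\eta$.

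*Multipliers.* Let $\theta^t$ be the staffing returned at query $\lambda^t$. By the minimax theorem and Lemmas 11 and 6,

$$\Phi(\hat J(\pi))=\max_{\lambda\in\Lambda}\min_t\hat L(\theta^t,\lambda)\le\max_t\hat L(\theta^t,\lambda^t)+\eta\le J^*+14\kappa H\eta+2\eta.$$

Hence $\Phi(\pi)\le J^*+(14\kappa H+3)\eta\le J^*+\varepsilon$. Lemma 6 gives the stated guarantees for $\pi$.

The oscillations at levels 2 and 4 are at most $8MN^2W$ and $4M$. The number of measurements therefore has a deterministic bound $\nu$, polynomial in $N$, $m$ and $\log(2WM/\varepsilon)$. By (A1), batches of length

$$\big\lceil(\sigma M/\eta)^2\log(2(m+1)\nu/\delta)\big\rceil$$

give the required accuracy simultaneously with probability at least $1-\delta$. If bisection ever returns an inadmissible point, which can happen only on the complementary event, stop and output $\theta^{\rm init}$. This proves the bound on the number $T'$ of periods used.

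For the regret bound, divide the remaining periods according to $\pi$, rounding down, and fill the rest arbitrarily. Then

$$\mathbb ER_T\le2T'+\varepsilon T+2(m+2)+2\delta T.$$

This also holds if the horizon ends during the measurements. Substitute $\varepsilon=T^{-1/3}$ and $\delta=1/T$. ■

### A.4 Lower Bounds

We first turn a sum of functions into a problem with a linear cost.

**Lemma 13** *Let $r\le3$, let $h_1,\dots,h_r:\{0,1\}^d\to[0,1/6]$ be M♮-convex, and put $h=\sum_sh_s$. For $\theta=(x,z)\in\{0,1\}^{d+r}$, define*

$$J_0(\theta)=\frac13\sum_{s=1}^rz_s,\qquad J_s(\theta)=h_s(x)-\frac{z_s}{3}.$$

*This problem has order $r$, satisfies (A2) with $\xi=1/6$, and obeys*

$$(r+1)R_T\ \ge\ \mathcal R:=\sum_{t=1}^T\big(h(x(t))-\min h\big).$$

**Proof:** Put $J_0$ in the block of $J_1$. Any staffing with $z=\mathbf 1$ verifies (A2).

We have $J_0+\dots+J_r=h$, so $J^*\ge\min h$. Equality is attained by fixing a minimizer $x^*$ and taking $z_s=1$ with probability $3h_s(x^*)$. Thus $\mathcal R$ is the sum of the excess cost and the $r$ accumulated shortfalls in (3). ■

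The three cases of Theorem 4 now follow from lower bounds on $\mathbb E\mathcal R$.

#### A.4.1 One Constraint

Take $d=1$, $\Delta=1/(6\sqrt T)$ and $h^\pm(x)=1/12\pm\Delta(x-1/2)$. The Kullback–Leibler divergence between the two laws of the history is at most $T\Delta^2/2=1/72$. By Pinsker's inequality, their total variation distance is at most $1/12$.

Under one of the two laws, the worse value of $x$ is therefore used in at least $T/2$ periods with probability at least $1/4$. For that law, $\mathbb E\mathcal R\ge\Delta T/8=\sqrt T/48$.

#### A.4.2 Two Constraints

Let $k=\lceil\log_2T\rceil$ and $\Delta=T^{-1/3}/(6(k+1))$. There are $k$ teams and $k$ tasks, both indexed cyclically. Team $i$ has two candidate workers, $(i,0)$ and $(i,1)$, so $d=2k$.

Call $x$ *balanced* if it employs exactly one worker from each team. Balanced staffings are written $x^\beta$, where $\beta\in\{0,1\}^k$ lists the workers chosen. Define the laminar convex function

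$$h_1(x)=\frac1{6k}\sum_{i=1}^k|x_{i,0}+x_{i,1}-1|. \tag{7}$$

It vanishes on balanced staffings and lies in $[1/(6k),1/6]$ elsewhere.

Either worker of team $i$ earns reward $k$ on task $i$. In instance $\beta$, worker $(i,\beta_i)$ is also cross-trained and can earn $k+1$ on task $i+1$. No other assignment is allowed. In the *null instance*, nobody is cross-trained.

Let $V(x)$ be the largest reward of a matching between the workers present and the tasks, and put

$$h_2(x)=\Delta\big(k+1-V(x)/k\big).$$

This function is M♮-convex, with values in $[0,(k+1)\Delta]\subseteq[0,1/6]$.

At a balanced staffing, assigning every worker to its own team's task earns $k^2$. The only other possible perfect matching moves every worker to the next task. It earns $k(k+1)$ and is available only at $x^\beta$ in instance $\beta$. A matching that is not perfect earns at most $(k-1)(k+1)<k^2$. We conclude the following.

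- In the null instance, $V\le k^2$ everywhere. Balanced staffings minimize $h=h_1+h_2$, and every unbalanced one has gap at least $1/(6k)$.
- In instance $\beta$, we have $h(x^\beta)=0$, and $h\ge\Delta$ elsewhere.
- The two instances agree at all balanced staffings except $x^\beta$, where they differ by $\Delta$. Elsewhere they differ by at most $(k+1)\Delta$.

Let $P_\circ$ be the law of the history in the null instance, and let $U$ be the expected number of unbalanced periods under it. If $U\ge T^{2/3}$, then $\mathbb E_\circ\mathcal R\ge T^{2/3}/(6k)$ and we are done.

Otherwise, let $n_\beta$ count the periods with $x(t)=x^\beta$. Since $2^k\ge T$, some $\beta$ has $\mathbb E_\circ n_\beta\le1$. The chain rule for divergence gives

$$\mathrm{KL}(P_\circ\|P_\beta)\le\tfrac12\big[(k+1)^2\Delta^2U+\Delta^2\,\mathbb E_\circ n_\beta\big]\le\frac1{36}.$$

The total variation distance is thus below $1/8$. Markov's inequality gives $P_\circ(n_\beta\ge T/2)\le2/T\le1/4$. Hence $P_\beta(n_\beta<T/2)\ge1/2$, and

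$$\mathbb E_\beta\mathcal R\ge\frac{\Delta T}{4}=\frac{T^{2/3}}{24(k+1)}.$$

#### A.4.3 Three Constraints

Now take $k=\lceil\log_2T\rceil+2$, with the same workers and with $h_1$ as in (7). Identify $x$ with a subset of the $2k$ workers.

Let $\mathcal C$ be a family of $k$-subsets, no two of which differ by a single swap. The $k$-subsets outside $\mathcal C$ are the bases of a paving matroid with rank function $\min\{|x|,k\}-\mathbf 1\{x\in\mathcal C\}$ [Oxley, 2011]. Therefore

$$h_{\mathcal C}(x)=\frac{k+|x|-2\operatorname{rank}(x)}{6k}=\frac{\big||x|-k\big|+2\cdot\mathbf 1\{x\in\mathcal C\}}{6k}$$

is M♮-convex, with values in $[0,1/6]$.

Let $\mathcal C_{\rm even}$ and $\mathcal C_{\rm odd}$ consist of the balanced staffings $x^\beta$ with $\sum_i\beta_i$ even and odd, respectively. Two members of either family differ in at least two teams. Both families, and their subfamilies, are thus of the required kind. For odd $\beta$, set

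$$h_2=h_{\mathcal C_{\rm even}},\qquad h_3=h_{\mathcal C_{\rm odd}\setminus\{x^\beta\}}.$$

Then $h=h_1+h_2+h_3$ vanishes at $x^\beta$ and is at least $1/(6k)$ elsewhere.

Compare this with the null instance $h_3=h_{\mathcal C_{\rm odd}}$. There are $2^{k-1}\ge2T$ odd vectors. Under the null instance, some odd $x^\beta$ is therefore visited with probability at most $1/2$.

The two instances differ only at $x^\beta$, so their histories have the same law until that staffing is first chosen. This holds with or without noise. In instance $\beta$, the optimum is thus never visited with probability at least $1/2$, and

$$\mathbb E_\beta\mathcal R\ge\frac{T}{12k}.$$

In all three constructions, $N=d+r\le2\lceil\log_2T\rceil+7$. Lemma 13 now gives Theorem 4. ■
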